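\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\ave}{\mathbf E}
\newcommand{\lea}{\preccurlyeq}
\newcommand{\eqa}{\asymp}
\newcommand{\free}{\downarrow}
\DeclareMathOperator*{\LIM}{LIM}

\title{The chain rule for mutual information in infinite sequences and the Turing jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mutual information in finite strings obeys two conservation inequalities and the
chain rule. Levin extended the notion and both inequalities to infinite sequences.
We show that his notion has no conditional version obeying these laws, and that the
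obstacle is common to all definitions. Let $J(\alpha:\beta|\gamma)\in[0,\infty]$ be
symmetric, bounded when $\alpha=\gamma$, and satisfy both conservation inequalities
and the chain rule, with arbitrarily poor accuracy. Then, given $\gamma$, the Turing
jump of $\gamma$ has bounded information about every sequence, itself included.
More exactly, these laws force $J(\alpha:\beta|\gamma)$ to be finite if and only if
$\alpha$ or $\beta$ is arithmetical in $\gamma$.
We also construct a symmetric $J$ in which only arithmetical sequences have finite
self-information and the chain rule and the deterministic inequality hold up to
additive constants for all sequences. It satisfies the probabilistic inequality for
almost all triples with respect to a distribution given in advance, and under the
Continuum Hypothesis it can be chosen to satisfy it for all triples.
\end{abstract}

\section{Conditional mutual information in finite strings}

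\begin{definition}\label{def-fin}
The mutual information of strings $x$ and $y$ conditional to a string $z$ is
$$
I(x:y|z)=K(x,z)+K(y,z)-K(x,y,z)-K(z).
$$
\end{definition}

Our notation for finite objects is standard:
\begin{itemize}
\item $\Xi$ is the set of binary strings, and $\pair{x,y}$ is a computable encoding
of pairs. Natural numbers and finite matrices are identified with strings.
\item $K$ is prefix complexity, $m(x)=2^{-K(x)}$, and $I(x:y)=K(x)+K(y)-K(x,y)$.
Logarithms are binary.
\item $O(1)$ is a quantity bounded by a constant that does not depend on the strings
or sequences involved.
\end{itemize}

Calculations with mutual information rest on the following laws.

\begin{theorem}[\cite{levin74,gacs74}]\label{th-fin}
(a) $I(x:y|z)=I(y:x|z)+O(1)\ge-O(1)$ and $I(z:y|z)=O(1)$.

(b) (The chain rule.) $I(x:\pair{y,z}|w)=I(x:y|w)+I(x:z|\pair{y,w})+O(1)$.

(c) (Deterministic conservation.) $I(A(x,z):y|z)\le I(x:y|z)+c_A$ for every algorithm
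$A$ that halts on $x,z$.

(d) (Probabilistic conservation.) For every computable family $P_{x,z}$ of
distributions on $\Xi$,
$$
\ave_{P_{x,z}(w)}2^{I(\pair{x,w}:y|z)}\le 2^{I(x:y|z)+c_P}.
$$
\end{theorem}

The equalities are immediate from the definition. Since
$I(x:y|z)=I(\pair{x,z}:y)-I(z:y)+O(1)$, the inequalities restate Levin's conservation
inequalities for strings, see~\cite[Theorems 1 and 2]{ver}.

\section{Conditional mutual information in infinite sequences: the laws}

For infinite objects we need some more notation:
\begin{itemize}
\item $\Omega$ is the set of infinite binary sequences, $\lambda$ is the uniform
measure on it, and $0\in\Omega$ consists of zeros. The sequence $\tilde x$ is a prefix
code of the string $x$ followed by zeros.
\item $\alpha\beta$ is the pair of $\alpha,\beta\in\Omega$, obtained by interleaving
their bits. Brackets are grouped to the right: $\alpha\beta\gamma$ means
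$\alpha(\beta\gamma)$.
\item An \emph{algorithmic operator} $A$ is a machine that prints a finite or infinite
sequence $A(\alpha)$ with oracle $\alpha$. The complexity of its program is $K(A)$.
Prefix complexity with oracle $\alpha$ is $K^\alpha$.
\item $\delta'$ is the Turing jump of $\delta$: its $i$th bit is 1 if the $i$th machine
halts with oracle $\delta$. The $n$th jump is $\delta^{(n)}$. A sequence is
\emph{arithmetical in $\delta$} if it is computable from some $\delta^{(n)}$.
\item A \emph{$P$-test} is a $P$-measurable function $t:\Omega\to(-\infty,\infty]$. It is
\emph{probability bounded} if $P\{t\ge k\}\le2^{-k}$ for all $k\in\N$, and
\emph{expectation bounded} if $\ave_P2^t\le1$. The second property implies the first.
\end{itemize}

Levin's definition of 1974~\cite{levin74} is
\begin{equation}\label{eq-levin}
I(\alpha:\beta)=\log\sum_{x,y\in\Xi}2^{I(x:y)-K^\alpha(x)-K^\beta(y)}.
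\end{equation}
Vereshchagin~\cite{ver} gave proofs that it extends $I(x:y)$ and obeys both conservation
inequalities. Levin later proposed other definitions~\cite{levin84,levin12}, observing
in~\cite{levin12} that the right one had long been elusive. One may hope that the right
definition would obey the remaining law of Theorem~\ref{th-fin} too, the chain rule,
so that we could calculate with sequences as we do with strings.
To treat all candidates at once, we state the laws in a very weak form.

\begin{definition}\label{def-inf}
A function $J(\alpha:\beta|\gamma)$ from $\Omega^3$ to $[0,\infty]$ is an
\emph{information function} if for some non-decreasing $\varphi:\R\to\R$ (its
\emph{accuracy}; we let $\varphi(\infty)=\infty$) the following hold for all sequences.
\begin{itemize}
\item[(L1)] $J(\alpha:\beta|\gamma)\le\varphi(J(\beta:\alpha|\gamma))$ and
$J(\gamma:\beta|\gamma)\le\varphi(0)$.
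\item[(L2)] Each of the two quantities $J(\alpha:\beta\gamma|\delta)$ and
$J(\alpha:\beta|\delta)+J(\alpha:\gamma|\beta\delta)$ is at most $\varphi$ of the other.
\item[(L3)] For every algorithmic operator $A$ there is a constant $c_A$ such that
$J(A(\alpha\gamma):\beta|\gamma)\le\varphi(J(\alpha:\beta|\gamma)+c_A)$ whenever
$A(\alpha\gamma)$ is infinite.
\item[(L4)] There is a probability bounded $\lambda$-test $t$, depending on
$\alpha,\beta,\gamma$, such that
$J(\alpha\omega:\beta|\gamma)\le\varphi(J(\alpha:\beta|\gamma)+t(\omega))$ for all
$\omega$.
\end{itemize}
\end{definition}

No computability is required of $J$, $\varphi$ or $t$, and $\varphi$ may grow arbitrarily
fast. Functions with the values $0$ and $\infty$ are allowed, so the definition also covers
purely qualitative notions of independence.

In Section~\ref{s-jump} we prove that in every information function the Halting problem
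has finite information about itself. This excludes~\eqref{eq-levin} and all larger
notions. In Section~\ref{s-arith} we find all triples on which the laws force finiteness.
In Section~\ref{s-exact} we construct a real-valued function for which (L1)--(L3) hold
up to additive constants. So does (L4), for almost all triples with respect to a prescribed
distribution, or for all triples if we assume the Continuum Hypothesis.

\begin{remark}\small
The qualitative forms of (L1) and (L2) are the semi-graphoid axioms of conditional
independence~\cite{dawid}; for strings they are discussed in~\cite{sjs}. For random
sequences, related laws are van Lambalgen's theorem~\cite{vl} and the addition theorem
of~\cite{gacs05}. It is known that conditioning on an infinite sequence may be
non-effective. Ackerman, Freer and Roy~\cite{afr} found a computable distribution whose
conditional distribution encodes the Halting problem, and Bauwens~\cite{bauwens} found
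a computable measure for which van Lambalgen's theorem fails.
Closest to our argument is the one-way function of Barmpalias and Zhang~\cite{bz1}, which
reveals the bits of its input at an enumerable set of positions. In~\cite{bz2} they extract
non-computable information from two preimages of one point under a modification of that
function. Levin~\cite[Section 5]{levin22} used the one-way function to show that the
relativized Ku\v cera--G\'acs theorem contradicts his Independence Postulate.
We borrow this function and the idea of comparing two preimages. The results just listed
concern particular notions of computability and randomness, whereas
Theorem~\ref{th-jump} concerns every function obeying the laws. (End of remark.)
\end{remark}

\section{The chain rule and the Turing jump}\label{s-jump}

\begin{theorem}\label{th-jump}
For every information function $J$ and every $n$ there is a constant $c_n$ such that
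$$
J(\delta^{(n)}:\beta|\delta)\le c_n\quad\text{for all }\beta,\delta\in\Omega.
$$
Hence $J(\alpha:\beta|\delta)$ is finite whenever $\alpha$ or $\beta$ is arithmetical
in $\delta$.
\end{theorem}

In this section all sequences may depend on a parameter. We write
$\alpha\perp\beta\mid\gamma$ if $J(\alpha:\beta|\gamma)$ is bounded by a constant
independent of the parameter. We write $\alpha\le\gamma$ if one algorithmic operator
maps $\gamma$ to $\alpha$ for all values of the parameter. Laws (L1)--(L3) give three
rules:
\begin{itemize}
\item[(R1)] If $\alpha\perp\beta\mid\gamma$, then $\beta\perp\alpha\mid\gamma$.
\item[(R2)] $\alpha\perp\beta\gamma\mid\delta$ if and only if
$\alpha\perp\beta\mid\delta$ and $\alpha\perp\gamma\mid\beta\delta$.
\item[(R3)] If $\alpha\perp\beta\mid\gamma$ and $\beta_1\le\beta\gamma$, then
$\alpha\perp\beta_1\mid\gamma$. Also, $\alpha\perp\beta_1\mid\gamma$ whenever
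$\beta_1\le\gamma$.
\end{itemize}
We use (R1) without mention.

\begin{lemma}\label{l-main}
Assume that $J$ satisfies (L1)--(L3) and that
\begin{gather}
\gamma\le\xi\delta,\qquad \gamma\le\eta\delta,\qquad
\eta\le\omega\chi\gamma\delta,\qquad \chi\le\xi\eta\delta,\label{eq-red}\\
\chi\perp\xi\mid\delta,\qquad \chi\perp\eta\mid\delta,\qquad
\omega\perp\chi\xi\mid\delta.\label{eq-ind}
\end{gather}
Then $\chi\perp\beta\mid\delta$ for every $\beta$.
\end{lemma}

\begin{proof}
By (R3), the relations~\eqref{eq-ind} can be strengthened to
$$
\chi\perp\gamma\xi\mid\delta,\qquad \chi\perp\gamma\eta\mid\delta,\qquad
\omega\perp\gamma\chi\xi\mid\delta.
$$
From these, (R2) gives
\begin{equation}\label{eq-four}
\chi\perp\gamma\mid\delta,\qquad \chi\perp\xi\mid\gamma\delta,\qquad
\chi\perp\eta\mid\gamma\delta,\qquad \omega\perp\xi\mid\chi\gamma\delta.
\end{equation}
Since $\eta\le\omega\chi\gamma\delta$, the fourth relation implies
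$\xi\perp\eta\mid\chi\gamma\delta$. Together with the second one, this gives
$\xi\perp\chi\eta\mid\gamma\delta$ by (R2). We swap $\chi$ and $\eta$ by (R3) and apply
(R2) in the other direction, obtaining
$$
\xi\perp\chi\mid\eta\gamma\delta.
$$
With the third relation in~\eqref{eq-four} this gives $\chi\perp\eta\xi\mid\gamma\delta$,
and then with the first one $\chi\perp\gamma\eta\xi\mid\delta$.
As $\chi\le\xi\eta\delta$, we conclude that $\chi\perp\chi\mid\delta$.

Finally, $\chi\perp\beta\mid\chi\delta$ by the second part of (R3). Thus
$\chi\perp\chi\beta\mid\delta$ by (R2), and $\chi\perp\beta\mid\delta$ by (R3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-jump}]
Apply (L4) to the bounded quantity $J(\delta:\beta|\delta)$, and then (L3). We get
a constant $c$ and, for all $\beta,\delta$, a measurable set $G(\beta,\delta)$
of uniform measure at least $3/4$ such that
$$
J(\omega:\beta|\delta)\le c\quad\text{for all }\omega\in G(\beta,\delta).
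$$
(It is the set where the test is less than 2.)

Given $\delta$, let $\chi=\delta'$. We regard sequences as arrays of bits with two or
three indices. For $\xi,\omega\in\Omega$ let
\begin{align*}
\eta(i,j)&=\begin{cases}\xi(i,j)&\text{if }\chi(i)=1,\\
\omega(i,j)&\text{otherwise,}\end{cases}\\
\gamma(i,j,s)&=\begin{cases}\xi(i,j)&\text{if machine $i$ with oracle $\delta$ halts
within $s$ steps,}\\ 0&\text{otherwise.}\end{cases}
\end{align*}
Assume that for each $i$ the $i$th rows of $\xi$ and $\omega$ differ.
Then~\eqref{eq-red} holds, with operators that do not depend on $\delta,\xi,\omega$.
Indeed, the definition of $\gamma$ uses only rows in which $\xi$ and $\eta$ coincide, so
$\gamma\le\xi\delta$ and $\gamma\le\eta\delta$.
To find $\eta(i,j)$ from $\omega\chi\gamma\delta$, look at $\chi(i)$. If it is 0, read
$\omega(i,j)$. Otherwise find the halting time $s$ and read $\gamma(i,j,s)$.
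To find $\chi(i)$ from $\xi\eta\delta$, run machine $i$ and in parallel search for $j$ with
$\xi(i,j)\ne\eta(i,j)$. Exactly one of the two processes terminates.

It remains to ensure~\eqref{eq-ind}. Let $\xi,\omega$ be independent and uniformly
distributed. Then $\eta$ is uniformly distributed too, and the assumption about rows holds
almost surely. So with probability at least $1/2$ that assumption holds and both $\xi$ and
$\eta$ are in $G(\chi,\delta)$. By Fubini's theorem we can fix $\xi$ for which this event
has probability at least $1/2$ over $\omega$. One of those $\omega$ lies in
$G(\chi\xi,\delta)$. For this choice,
$J(\xi:\chi|\delta)$, $J(\eta:\chi|\delta)$ and $J(\omega:\chi\xi|\delta)$ are at most $c$.
Lemma~\ref{l-main}, with the parameter $(\beta,\delta)$, now proves the case $n=1$.

Assume that $\beta\perp\delta^{(n)}\mid\delta$. The case $n=1$ gives
$\beta\perp(\delta^{(n)}\delta)'\mid\delta^{(n)}\delta$. Since
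$\delta^{(n+1)}\le(\delta^{(n)}\delta)'$, rules (R2) and (R3) imply
$\beta\perp\delta^{(n+1)}\mid\delta$. The last claim of the theorem follows from (L3)
and (L1).
\end{proof}

\begin{corollary}\label{cor}
(a) There is no information function $J$ such that $J(\alpha:\beta|0)$ is infinite
whenever Levin's $I(\alpha:\beta)$ is infinite.

(b) Let $I^\gamma$ be defined by~\eqref{eq-levin} with all complexities relativized to
$\gamma$. There are $\alpha,\beta,\gamma,\delta$ for which exactly one of
$I^\delta(\alpha:\beta\gamma)$ and
$I^\delta(\alpha:\beta)+I^{\beta\delta}(\alpha:\gamma)$ is finite.
\end{corollary}

\begin{proof}
(a) The first string $x_k$ of complexity at least $k$ is computable from $k$ and $0'$.
For $\alpha=\beta=0'$ the term $x=y=x_k$ in~\eqref{eq-levin} is therefore at least
$2^{k-O(\log k)}$. So $I(0':0')=\infty$, while $J(0':0'|0)$ is finite.

(b) Let $J(\alpha:\beta|\gamma)$ be $0$ if $I^\gamma(\alpha:\beta)$ is finite and $\infty$
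otherwise. It satisfies (L1), (L3) and (L4) with $\varphi(r)=r$, by the relativized
Theorems 5, 6 and 7(a) of~\cite{ver}. By (a) it violates (L2).
\end{proof}

Item (a) applies also to every notion that is larger than~\eqref{eq-levin}, such as the one
in~\cite[Section 6.2]{levin12}. The Independence Postulate in the form
of~\cite{levin22} admits only sequences that have finite information about each
arithmetical set. By Theorem~\ref{th-jump}, it excludes nothing if information is measured
by an information function.

\begin{remark}\small
The obstacle can be seen without conditional information. If $y=A(w,h,g)$, then
Theorem~\ref{th-fin} gives, up to constants depending on $A$,
\begin{align*}
I(h:\pair{x,y,g})&\le I(h:\pair{y,g})+I(x:h|g)+I(x:y|\pair{h,g})\\
&\le I(h:\pair{y,g})+I(h:\pair{x,g})+I(w:\pair{h,x,g}).
\end{align*}
Replace $h,x,y,g,w$ by the sequences $\chi,\xi,\eta,\gamma,\omega$ constructed above for
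$\delta=0$. For almost all $\xi,\omega$ the three terms in the last line are finite, by the
conservation inequalities. Yet $I(\chi:\xi\eta\gamma)$ is infinite, as $\xi\eta$
computes $\chi=0'$. (End of remark.)
\end{remark}

The proof used the Halting problem as an argument of $J$, so one could try to save the laws
by restricting the domain of $J$. If $J$ is to extend Definition~\ref{def-fin}, this fails
already for computable sequences, even without (L4).

\begin{theorem}\label{th-comp}
No function $J$ on triples of computable sequences satisfies (L1)--(L3) together with
$$
J(\tilde x:\tilde y|\tilde z)\le\varphi(I(x:y|z)),\qquad
I(x:y|z)\le\varphi(J(\tilde x:\tilde y|\tilde z))
$$
for all strings $x,y,z$, whatever the accuracy $\varphi$.
\end{theorem}

\begin{proof}
The parameter is now a number $n$. Let $h$ be the $n$-bit prefix of $0'$. Let $x,w$ be
independent random binary matrices with $n$ rows and $n+2$ columns. Let $y$ have the $i$th
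row of $x$ if $h(i)=1$, and the $i$th row of $w$ otherwise.
By Theorem~\ref{th-fin}(d) and Markov's inequality, there is a constant $c$ such that each of
$$
I(x:h|n),\qquad I(y:h|n),\qquad I(w:\pair{h,x}|n)
$$
exceeds $c$ with probability at most $1/4$. The probability that for some $i$ the $i$th rows
of $x$ and $w$ coincide is less than $1/4$. Fix $x,w$ avoiding these four events.

Let $\delta,\chi,\xi,\eta,\omega$ be $\tilde n,\tilde h,\tilde x,\tilde y,\tilde w$.
Let $\gamma(i,j,s)=x(i,j)$ if this entry exists and machine $i$ with oracle $0$ halts within
$s$ steps, and $\gamma(i,j,s)=0$ otherwise. All these sequences are computable.
The reductions~\eqref{eq-red} hold as before, and~\eqref{eq-ind} follows from the first
inequality of the theorem and (R3). By Lemma~\ref{l-main} with $\beta=\chi$, whose proof
involves only tuples of these sequences, $J(\tilde h:\tilde h|\tilde n)$ is bounded. Hence so is
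$I(h:h|n)=K(h,n)-K(n)+O(1)$.

This is false. Given $k$, we can compute $n$ so large that $h$ tells which programs shorter
than $k$ halt. From $h$ and $k$ we then find a string of complexity at least $k$. For such $n$
we have $K(h,n)\ge k-O(\log k)$ and $K(n)=O(\log k)$.
\end{proof}

\section{Information functions and arithmetical reducibility}\label{s-arith}

Theorem~\ref{th-jump} lists all the triples on which the laws force finiteness.

\begin{theorem}\label{th-conv}
(a) There is a Borel information function $J$ with values $0,\infty$ and accuracy
$\varphi(r)=r$ such that $J(\alpha:\alpha|\gamma)=0$ only if $\alpha$ is arithmetical
in $\gamma$.

(b) Let $\alpha,\beta,\gamma\in\Omega$. The value $J(\alpha:\beta|\gamma)$ is finite for all
information functions $J$ if and only if $\alpha$ or $\beta$ is arithmetical in $\gamma$.
\end{theorem}

For the proof, and for the next section, we need the following notions and standard facts.

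\begin{enumerate}
\item A \emph{measure} is a Borel measure on $\Omega$ of total mass at most 1. We write $P(x)$
for the measure of the cylinder of all extensions of $x$, and $F(P)$ for the image of $P$
under a map $F$. Let
$$
\frac{dQ}{dP}(\alpha)=\lim_{k\to\infty}\frac{Q(\alpha_{1:k})}{P(\alpha_{1:k})},
$$
where $\alpha_{1:k}$ is the $k$-bit prefix of $\alpha$. This limit exists and is finite
$P$-almost everywhere, and it is the density of the absolutely continuous part of $Q$.
The set where it equals 0 is $Q$-null.

\item For a measure $P$ and a Borel family of measures $Q_\alpha$, let
$$
(P\otimes Q)(E)=\int Q_\alpha\{\beta\mid\alpha\beta\in E\}\,dP(\alpha).
$$
For $(R\otimes S)$-almost all $\alpha\beta$ we have the product rule
\begin{equation}\label{eq-prod}
\frac{d(P\otimes Q)}{d(R\otimes S)}(\alpha\beta)
=\frac{dP}{dR}(\alpha)\cdot\frac{dQ_\alpha}{dS_\alpha}(\beta).
\end{equation}

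\item A \emph{kernel} is a Borel family of measures $P_\gamma$, $\gamma\in\Omega$. For kernels
$P,Q$ the kernel $P\otimes Q$ is obtained, for each $\gamma$, from the measure $P_\gamma$ and the
family $\alpha\mapsto Q_{\alpha\gamma}$. Every kernel has the decomposition
\begin{equation}\label{eq-dis}
P=P^\circ\otimes\overline P.
\end{equation}
Here $P^\circ_\gamma$ is the image of $P_\gamma$ under $\alpha\beta\mapsto\alpha$, and
$\overline P_{\alpha\gamma}$ is the conditional distribution of the second component given that
the first is $\alpha$. Namely, $\overline P_{\alpha\gamma}(y)$ is the limit of the conditional
$P_\gamma$-probabilities that the second component extends $y$ given that the first extends
$\alpha_{1:k}$. If some of these limits is undefined, we let
$\overline P_{\alpha\gamma}=\lambda$.

\item\label{it-arith} A kernel is \emph{arithmetical} if the relation $P_\gamma(x)>r$ between
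$\gamma$, $x$ and a rational $r$ is arithmetical. For such a kernel the measure of an
arithmetical set is an arithmetical function of the parameters. This follows by induction on the
number of quantifiers, since a $\Sigma^0_{k+1}$ set is an effective increasing union of
$\Pi^0_k$ sets. Hence arithmetical kernels are closed under $P\otimes Q$, $P^\circ$,
$\overline P$, and $\gamma\mapsto F(P_{G(\gamma)})$ for arithmetical maps $F,G$.
Let $T^0,T^1,\dots$ be a list of all arithmetical kernels, and let
$\nu=\sum_i2^{-i-1}T^i$.

\item Fix a countable class $\mathcal D$ of Borel relations between sequences and integers,
called \emph{definable}. A map to $\Omega$, a real function $f$, or a family of measures
$P_p$ is definable if so is the relation ``the $k$th bit of the value is 1'', $f>r$, or
$P_p(x)>r$, respectively. We require that $\mathcal D$ contain all arithmetical relations and
the relation $T^i_\gamma(x)>r$ with $i$ as a variable. We also require that it be closed under
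Boolean operations, quantifiers over integers, substitution of definable maps, and the passage
from definable $E$ and $P$ to the relation $P_p\{\alpha\mid E(\alpha,p)\}>r$.
These operations preserve Borel relations and there are countably many of them. So any
countable set of Borel relations is contained in such a class. Limits, densities and
integrals of definable objects are definable.

\item A set, map or measure is \emph{definable from $p\in\Omega$} if it is the value at $p$ of
a definable family. Let $P$ be definable from $p$. A sequence is \emph{$P$-typical given $p$}
if it belongs to no $P$-null set definable from $p$. Replacing $p$ by a part of it, from which
$P$ is still definable, preserves typicality. So does rearranging the components of $p$.
\end{enumerate}

The last item of the next lemma is the analogue of van Lambalgen's theorem.

\begin{lemma}\label{l-typ}
Let the measures $P,Q$, the family $Q_\alpha$ and the map $F$ be definable from $p$.
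Typicality is understood given $p$ unless stated otherwise.

(a) $P$-almost all sequences are $P$-typical. If $P\le cQ$, then $P$-typical sequences are
$Q$-typical.

(b) If $\alpha$ is $P$-typical, then $\frac{dQ}{dP}(\alpha)$ exists and is finite. It is
positive if and only if $\alpha$ is $Q$-typical.

(c) If $\alpha$ is $P$-typical, then $F(\alpha)$ is $F(P)$-typical.

(d) $\alpha\beta$ is $(P\otimes Q)$-typical if and only if $\alpha$ is $P$-typical and
$\beta$ is $Q_\alpha$-typical given $\alpha p$.
\end{lemma}

\begin{proof}
(a) There are countably many sets definable from $p$, and if $P\le cQ$, then $Q$-null sets are
$P$-null.

(b) The set where the limit does not exist or is infinite is definable and $P$-null. The set
where it is 0 is definable and $Q$-null. If $E$ is $Q$-null, then the part of $E$ where the
limit is positive is $P$-null.

(c) The preimage of an $F(P)$-null set is $P$-null.

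(d) Let $E$ be a definable $(P\otimes Q)$-null set with sections $E_\alpha$. The set of
$\alpha$ with $Q_\alpha(E_\alpha)>0$ is definable and $P$-null, which proves the ``if'' part.
For the converse, note that the pairs whose first component lies in a given $P$-null set form
a null set. For every definable family $E_\alpha$, so do the pairs $\alpha\beta$ with
$\beta\in E_\alpha$ and $Q_\alpha(E_\alpha)=0$.
\end{proof}

\begin{definition}
We write $\alpha\free\beta\mid\gamma$ if $\alpha$ is $\nu_\gamma$-typical given $\beta\gamma$.
We call $\alpha$ \emph{accessible from $\gamma$} if it is $\nu_\gamma$-typical given $\gamma$.
Sequences $\alpha,\beta$ are \emph{independent over $\gamma$} if
$\alpha\free\beta\mid\gamma$ or $\beta\free\alpha\mid\gamma$.
\end{definition}

The set where all the densities $dT^i_\gamma/d\nu_\gamma$ vanish is $\nu_\gamma$-null. Hence,
by Lemma~\ref{l-typ}(a,b), $\alpha\free\beta\mid\gamma$ holds if and only if $\alpha$ is
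$T_\gamma$-typical given $\beta\gamma$ for some arithmetical kernel $T$. In that case $\alpha$
is accessible from $\gamma$. It is also accessible from $\beta\gamma$, since
$\beta\gamma\mapsto T_\gamma$ is an arithmetical kernel.

\begin{lemma}\label{l-free}
(a) $\alpha\free\beta\gamma\mid\delta$ if and only if $\alpha\free\beta\mid\delta$ and
$\alpha\free\gamma\mid\beta\delta$.

(b) $\beta\gamma\free\alpha\mid\delta$ if and only if $\beta\free\alpha\mid\delta$ and
$\gamma\free\alpha\mid\beta\delta$.

(c) If $\beta\free\alpha\mid\gamma$ and $\alpha$ is accessible from $\gamma$, then
$\alpha\free\beta\mid\gamma$.

(d) If $\alpha$ is arithmetical in $\gamma$, then $\alpha\free\beta\mid\gamma$ for all
$\beta$. Conversely, if $\alpha\free\beta\mid\gamma$ and $\{\alpha\}$ is definable from
$\beta\gamma$, then $\alpha$ is arithmetical in $\gamma$.

(e) $\alpha,\beta\gamma$ are independent over $\delta$ if and only if $\alpha,\beta$ are
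independent over $\delta$ and $\alpha,\gamma$ are independent over $\beta\delta$. In this
case either all three relations in (a) hold or all three relations in (b) hold.
\end{lemma}

\begin{proof}
(a) From left to right, use the same measure $T_\delta$ in all three relations. Conversely, let
$\alpha$ be $T_\delta$-typical given $\beta\delta$ and $\nu_{\beta\delta}$-typical given
$\gamma\beta\delta$. Lemma~\ref{l-typ}(b) with $p=\beta\delta$ shows that
$dT_\delta/d\nu_{\beta\delta}$ is positive at $\alpha$. The same statement with
$p=\gamma\beta\delta$ then shows that $\alpha$ is $T_\delta$-typical given $\gamma\beta\delta$.

(b) Apply Lemma~\ref{l-typ}(d) with $p=\alpha\delta$. From left to right use the
decomposition~\eqref{eq-dis}, and from right to left use closure under $\otimes$.

(c) By Lemma~\ref{l-typ}(d), $\alpha\beta$ is typical given $\gamma$ for the product measure
$\nu_\gamma\times\nu_\gamma$. So is $\beta\alpha$, by Lemma~\ref{l-typ}(c). Apply
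Lemma~\ref{l-typ}(d) again.

(d) If $\alpha=F(\gamma)$ for an arithmetical map $F$, use the kernel concentrated at
$F(\gamma)$. In the converse, $\alpha$ must be an atom of some $T_\gamma$, say of mass greater
than a rational $r>0$. The tree $\{x\mid T_\gamma(x)>r\}$ is arithmetical in $\gamma$ and has at
most $1/r$ nodes on each level. So $\alpha$ is an isolated path of that tree and is computable
from it.

(e) Assume first that $\alpha$ is accessible from $\delta$. By (c), independence of $\alpha$
and any $\zeta$ over $\delta$ then means $\alpha\free\zeta\mid\delta$. If
$\alpha\free\beta\mid\delta$, then $\alpha$ is accessible from $\beta\delta$, and the same
applies over $\beta\delta$. Thus the claim is (a).

Assume now that $\alpha$ is not accessible from $\delta$. Independence of $\alpha$ and $\zeta$
over $\delta$ then means $\zeta\free\alpha\mid\delta$. If $\beta\free\alpha\mid\delta$, then
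$\alpha$ is not accessible from $\beta\delta$ either. Indeed, otherwise $\beta\alpha$ would be
accessible from $\delta$ by Lemma~\ref{l-typ}(d), and so would be $\alpha$ by
Lemma~\ref{l-typ}(c). Thus the claim is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-conv}]
(a) Let $J(\alpha:\beta|\gamma)$ be 0 if $\alpha,\beta$ are independent over $\gamma$, and
$\infty$ otherwise. It is Borel since $\mathcal D$ is countable. Laws (L1) and (L2) hold by
Lemma~\ref{l-free}(d,e).

Let $\alpha,\beta$ be independent over $\gamma$. If $\zeta\free\beta\mid\alpha\gamma$, then
$\alpha\zeta,\beta$ are independent over $\gamma$ by Lemma~\ref{l-free}(e). This applies to
$\lambda$-almost all $\zeta$, which proves (L4) with a test taking the values $0$ and $\infty$.
It also applies to $\zeta=A(\alpha\gamma)$. By Lemma~\ref{l-typ}(c), independence is preserved
when $\alpha\zeta$ is replaced by $\zeta\alpha$. So $\zeta,\beta$ are independent over $\gamma$
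by Lemma~\ref{l-free}(e), which proves (L3). The claim about $J(\alpha:\alpha|\gamma)$ follows
from Lemma~\ref{l-free}(d).

(b) One direction is Theorem~\ref{th-jump}. Assume that neither $\alpha$ nor $\beta$ is
arithmetical in $\gamma$. Choose $\mathcal D$ so that it contains the sets $\{\alpha\}$ and
$\{\beta\}$. By Lemma~\ref{l-free}(d), the function from (a) is infinite on our triple.
\end{proof}

\section{The laws with constant accuracy}\label{s-exact}

The function of Theorem~\ref{th-conv} only tells finite information from infinite. We now
refine it to a function that counts bits.

A \emph{medial limit} is a positive linear functional $\LIM$ on bounded real sequences that
extends the ordinary limit and commutes with integrals. The latter means that for every Borel
probability measure $P$ on $\Omega$ and all uniformly bounded Borel functions $f_N$, the function
$\LIM f_N$ is $P$-measurable and $\int\LIM f_N\,dP=\LIM\int f_N\,dP$. Medial limits exist under
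the Continuum Hypothesis (Mokobodzki, see~\cite{meyer}), but their existence is not provable in
ZFC~\cite{larson}. We need them only for the last claim of the next theorem.

\begin{theorem}\label{th-exact}
For every Borel probability distribution $\Pi$ on $\Omega^3$ there is a function
$J:\Omega^3\to[0,\infty]$ with the following properties, of which (a)--(d) hold for all
sequences.

(a) $J(\alpha:\beta|\gamma)=J(\beta:\alpha|\gamma)$ and $J(\gamma:\beta|\gamma)=O(1)$.

(b) $J(\alpha:\beta\gamma|\delta)=J(\alpha:\beta|\delta)+J(\alpha:\gamma|\beta\delta)+O(1)$.

(c) $J(A(\alpha\gamma):\beta|\gamma)\le J(\alpha:\beta|\gamma)+K(A)+O(1)$ for every algorithmic
operator $A$ such that $A(\alpha\gamma)$ is infinite.

(d) $J(\alpha:\alpha|\gamma)$ is finite if and only if $\alpha$ is arithmetical in $\gamma$.
For strings,
$$
J(\tilde x:\tilde x|\gamma)\le K^\gamma(x)+O(1),\qquad
\sum_{x\in\Xi}2^{-J(\tilde x:\tilde x|\gamma)}=O(1).
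$$

(e) For $\Pi$-almost all $(\alpha,\beta,\gamma)$ the following holds. For every arithmetical
(in particular, every computable) kernel $P$ of probability measures there is an expectation
bounded $P_{\alpha\gamma}$-test $t$ such that
$$
J(\alpha\omega:\beta|\gamma)\le J(\alpha:\beta|\gamma)+t(\omega)+c_P
$$
for all $\omega$. The constant $c_P$ does not depend on the sequences.

If a medial limit exists, then $J$ can be chosen so that (e) holds for all triples. It is then
an information function with accuracy $\varphi(r)=r+O(1)$.
\end{theorem}

By (d), most strings of length $n$ have at least $n-O(1)$ bits of information about themselves.

Here is the idea. In Shannon's theory, mutual information is the expectation of the logarithm of
a density: that of the distribution of $\alpha$ given $\beta\gamma$ with respect to its
distribution given $\gamma$~\cite{pinsker}. To use this density for individual sequences, we
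would like a kernel that dominates its own images, compositions and conditional distributions.
Instead we build a sequence of kernels, each dominating those obtained from the previous one.
The laws then hold up to a shift of the index, and averaging over the index removes the shift.

In this construction we make operators total by letting $A(\gamma)=0$ when the output is finite.
Let $\mu^0=T^0$ and
\begin{equation}\label{eq-mu}
\mu^{n+1}_\gamma=\frac14\Big(\sum_{i\le n}2^{-i-1}T^i_\gamma
+\sum_{A,B}m(A)m(B)\,A\big(\mu^n_{B(\gamma)}\big)
+(\mu^n\otimes\mu^n)_\gamma+\overline{\mu^n}_\gamma\Big),
\end{equation}
where $A,B$ range over programs of operators. By item~\ref{it-arith} of the previous section,
each $\mu^n$ is an arithmetical kernel. We choose $\mathcal D$ so that it contains the relation
$\mu^n_\gamma(x)>r$ with $n$ as a variable.

A \emph{tower} is a sequence of measures $P=(P^n)$. For example, $\mu_\gamma=(\mu^n_\gamma)$ is
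a tower. Operations on towers are performed termwise. We write $P\lea Q$ if
$P^n\le c\,Q^{n+k}$ for all $n$, with constants $c,k$ that do not depend on the sequences
involved, and $P\eqa Q$ if this holds in both directions. Let $\sigma$ be the map
$\alpha\beta\mapsto\beta\alpha$. From~\eqref{eq-mu} we get
\begin{gather}
T^i_\gamma\le2^{i+3}\mu^n_\gamma\quad\text{for }n>i,\label{eq-t1}\\
\mu_\gamma\lea\mu_{\beta\gamma},\qquad \sigma(\mu_\gamma)\eqa\mu_\gamma,\qquad
\mu_p\eqa\mu_q\ \text{ if $q$ is a rearrangement of $p$},\label{eq-t2}\\
(\mu\otimes\mu)_\gamma\eqa\mu_\gamma.\label{eq-t3}
\end{gather}
A rearrangement is a fixed change of the order and bracketing of components.
The first term of~\eqref{eq-mu} gives~\eqref{eq-t1}, the second gives~\eqref{eq-t2}, and the
third gives $\lea$ in~\eqref{eq-t3}. For the other direction, the second and fourth terms give
$\mu^n=(\mu^n)^\circ\otimes\overline{\mu^n}\le c\,\mu^{n+1}\otimes\mu^{n+1}$.

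Consider towers definable from $p$ (with $n$ as a variable). A tower $P$ \emph{carries}
$\alpha$ given $p$ if, for some measure $R$ definable from $p$ and some $C$, the sequence
$\alpha$ is $R$-typical given $p$ and $R\le CP^n$ for all large $n$. Here $C$ may depend on
everything but $n$. In this case $\alpha$ is $P^n$-typical for all large $n$, and every tower $Q$
with $P\lea Q$ carries $\alpha$ too. Let
$$
[P:Q]_N(\alpha)=\frac1N\sum_{n=N}^{2N-1}\log\frac{dP^n}{dQ^n}(\alpha),
$$
with the value 0 if some term is undefined or infinite.

\begin{lemma}\label{l-tower}
Assume that the towers $P,Q,S$ carry $\alpha$ given $p$. Then for all large $N$:

(a) $[P:S]_N(\alpha)=[P:Q]_N(\alpha)+[Q:S]_N(\alpha)$, and all terms of these averages are finite;

(b) if $P^n\le c\,Q^{n+k}$ for all $n$, then $[P:Q]_N(\alpha)\le\log c+1$.
\end{lemma}

\begin{proof}
Fix a measure $R$ definable from $p$ for which $\alpha$ is typical, and let
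$f_n=\frac{dP^n}{dR}(\alpha)$. The function $\sum_{n\ge1}n^{-2}\,dP^n/dR$ is definable from $p$
and $R$-integrable. So it is finite at $\alpha$, and $f_n=O(n^2)$. If $R_1$ and $C$ witness that
$P$ carries $\alpha$, then $f_n\ge C^{-1}\frac{dR_1}{dR}(\alpha)>0$ for large $n$, by
Lemma~\ref{l-typ}(b). Thus $|\log f_n|=o(n)$. The same is true for
$g_n=\frac{dQ^n}{dR}(\alpha)$, and for $S$.

For large $n$ we have $\frac{dP^n}{dQ^n}(\alpha)=f_n/g_n$, which implies (a). In (b) we have
$f_n\le c\,g_{n+k}$, hence
$$
[P:Q]_N(\alpha)\le\log c+\frac1N\sum_{n=N}^{2N-1}(\log g_{n+k}-\log g_n).
$$
After cancellation the sum has $2k$ terms, each of size $o(N)$.
\end{proof}

Write $u_N\approx v_N$ if $|u_N-v_N|$ is at most an absolute constant for all large $N$. (How large
may depend on the sequences.) By the lemma, replacing $P$ or $Q$ by an $\eqa$-equivalent tower
preserves $[P:Q]_N(\alpha)$ up to $\approx$. Define
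$$
a_N(\alpha;\beta|\gamma)=[\mu_{\beta\gamma}:\mu_\gamma]_N(\alpha).
$$
This is a Borel function. If $\alpha\free\beta\mid\gamma$, then both towers carry $\alpha$ given
$\beta\gamma$, by~\eqref{eq-t1} and~\eqref{eq-t2}.

\begin{lemma}\label{l-a}
(a) If $\alpha\free\beta\mid\gamma$, then $a_N(\alpha;\beta|\gamma)\ge-O(1)$ for large $N$.

(b) If $\alpha\free\beta\gamma\mid\delta$, then
$$
a_N(\alpha;\gamma\beta|\delta)\approx a_N(\alpha;\beta\gamma|\delta)\approx
a_N(\alpha;\beta|\delta)+a_N(\alpha;\gamma|\beta\delta).
$$

(c) If $\beta\gamma\free\alpha\mid\delta$, then
$$
a_N(\gamma\beta;\alpha|\delta)\approx a_N(\beta\gamma;\alpha|\delta)\approx
a_N(\beta;\alpha|\delta)+a_N(\gamma;\alpha|\beta\delta).
$$

(d) If $\alpha\free\beta\mid\gamma$ and $\beta\free\alpha\mid\gamma$, then
$a_N(\alpha;\beta|\gamma)\approx a_N(\beta;\alpha|\gamma)$.

(e) If $\alpha=A(\gamma)$, then $a_N(\alpha;\beta|\gamma)\le K(A)+O(1)$ for large $N$.
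\end{lemma}

\begin{proof}
(a) This follows from $\mu_\gamma\lea\mu_{\beta\gamma}$ and Lemma~\ref{l-tower}.

(b) By~\eqref{eq-t2}, the first two quantities are
$\approx[\mu_{\gamma\beta\delta}:\mu_\delta]_N(\alpha)$. For large $N$ this equals
$[\mu_{\gamma\beta\delta}:\mu_{\beta\delta}]_N(\alpha)+[\mu_{\beta\delta}:\mu_\delta]_N(\alpha)$.

(c) The map $\sigma$ permutes the cylinders of each even length. Hence, if $P,Q$ carry a sequence
$\zeta$, then for large $N$
\begin{equation}\label{eq-swap}
[P:Q]_N(\zeta)=[\sigma(P):\sigma(Q)]_N(\sigma(\zeta)).
\end{equation}
Together with~\eqref{eq-t2} this gives the first relation. For the second, \eqref{eq-t3}
and~\eqref{eq-prod} give
\begin{align*}
a_N(\beta\gamma;\alpha|\delta)
&\approx[(\mu\otimes\mu)_{\alpha\delta}:(\mu\otimes\mu)_\delta]_N(\beta\gamma)\\
&=[\mu_{\alpha\delta}:\mu_\delta]_N(\beta)+[\mu_{\beta\alpha\delta}:\mu_{\beta\delta}]_N(\gamma)
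\end{align*}
for large $N$. The product rule is valid at $\beta\gamma$ because its exceptional set is definable
from $\alpha\delta$, and $\beta\gamma$ is $(\mu^n\otimes\mu^n)_\delta$-typical given
$\alpha\delta$ for large $n$. It remains to replace $\mu_{\beta\alpha\delta}$ by
$\mu_{\alpha\beta\delta}$, which is possible as $\gamma\free\alpha\mid\beta\delta$.

(d) By Lemma~\ref{l-typ}(d), $\alpha\beta$ is typical given $\gamma$ for some product
$T^i_\gamma\times T^j_\gamma$. Such a product is itself an arithmetical kernel. So the towers
$\mu_\gamma\times\mu_\gamma$, $\mu_\gamma$ and $(\mu\otimes\mu)_\gamma$ carry $\alpha\beta$
given $\gamma$. By~\eqref{eq-prod} and~\eqref{eq-t3}, for large $N$,
$$
a_N(\beta;\alpha|\gamma)=[(\mu\otimes\mu)_\gamma:\mu_\gamma\times\mu_\gamma]_N(\alpha\beta)
\approx[\mu_\gamma:\mu_\gamma\times\mu_\gamma]_N(\alpha\beta).
$$
Likewise $a_N(\alpha;\beta|\gamma)\approx[\mu_\gamma:\mu_\gamma\times\mu_\gamma]_N(\beta\alpha)$.
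The right hand sides agree up to $\approx$ by~\eqref{eq-swap}, since $\sigma$ preserves
$\mu_\gamma\times\mu_\gamma$ and $\sigma(\mu_\gamma)\eqa\mu_\gamma$.

(e) The kernel concentrated at $\gamma$ is one of the $T^i$. By~\eqref{eq-t1} and the second term
of~\eqref{eq-mu}, $\mu^n_\gamma\{\alpha\}\ge m(A)/c$ for large $n$, with an absolute constant $c$.
At an atom the density is the ratio of the masses, so it is at most $c/m(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-exact}]
We use a map $L$ from sequences of non-negative reals to $[0,\infty]$, to be chosen at the end of
the proof. It will be additive, and $L(u)\le L(v)$ will hold whenever $u_N\le v_N$ for large $N$.
On bounded sequences it will be a positive linear functional extending the limit, so Jensen's
inequality applies to it there.

If $\alpha,\beta$ are not independent over $\gamma$, let $J(\alpha:\beta|\gamma)=\infty$. Otherwise
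let $J(\alpha:\beta|\gamma)=L(b)$, where
$$
b_N=\max\{0,\ a_N(\alpha;\beta|\gamma),\ a_N(\beta;\alpha|\gamma)\}
$$
and a term $a_N$ is omitted if the corresponding relation $\free$ fails. By Lemma~\ref{l-a}(a,d),
\begin{equation}\label{eq-b}
b_N\approx a_N(\alpha;\beta|\gamma)\quad\text{whenever }\alpha\free\beta\mid\gamma.
\end{equation}

(a) Symmetry holds by definition. Lemmas~\ref{l-free}(d) and~\ref{l-a}(e) give
\begin{equation}\label{eq-triv}
J(A(\gamma):\beta|\gamma)\le K(A)+O(1),
\end{equation}
and we take for $A$ the identity.

(b) By Lemma~\ref{l-free}(e), either both sides are infinite by definition, or the three relations
of Lemma~\ref{l-free}(a) hold, or those of Lemma~\ref{l-free}(b) hold. In the last two cases
apply~\eqref{eq-b}, Lemma~\ref{l-a}(b) or (c), and the additivity of $L$.

(c) Let $\zeta=A(\alpha\gamma)$. By Lemma~\ref{l-a}(b,c), swapping the components of an argument
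changes $J$ by $O(1)$. So, up to $O(1)$,
$$
J(\beta:\zeta|\gamma)\le J(\beta:\zeta\alpha|\gamma)=J(\beta:\alpha\zeta|\gamma)
=J(\beta:\alpha|\gamma)+J(\beta:\zeta|\alpha\gamma).
$$
The last term is bounded by~\eqref{eq-triv}.

(d) If $J(\alpha:\alpha|\gamma)$ is finite, then $\alpha$ is arithmetical in $\gamma$ by
Lemma~\ref{l-free}(d). Conversely, such an $\alpha$ is an atom of some $T^i_\gamma$. As
$\mu^n_{\alpha\gamma}\{\alpha\}$ lies between a positive absolute constant and 1 for large $n$,
\begin{equation}\label{eq-self}
a_N(\alpha;\alpha|\gamma)\approx-\frac1N\sum_{n=N}^{2N-1}\log\mu^n_\gamma\{\alpha\}.
\end{equation}
By~\eqref{eq-t1} this is bounded in $N$. The kernel that gives mass $2^{-K^\gamma(x)}$ to each
$\tilde x$ is arithmetical, whence the upper bound for strings. Let $X$ be a finite set of strings.
By~\eqref{eq-self} and the inequality between geometric and arithmetic means,
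$\sum_{x\in X}2^{-a_N(\tilde x;\tilde x|\gamma)}$ is at most an absolute constant for large $N$.
Jensen's inequality for $L$ gives the same for $J$, and $X$ was arbitrary.

(e) Let $P=T^i$, fix $\alpha,\beta,\gamma$, and let $\delta=\alpha\gamma$. Put
$$
f_N(\omega)=\max\{0,a_N(\omega;\beta|\delta)\},\qquad s(\omega)=L\big((f_N(\omega))_N\big).
$$
For $P_\delta$-almost all $\omega$ we have $\omega\free\beta\mid\delta$. For these $\omega$, item (b)
and~\eqref{eq-b} give
$$
J(\alpha\omega:\beta|\gamma)\le J(\alpha:\beta|\gamma)+s(\omega)+O(1).
$$
So it suffices to make $s$ a $P_\delta$-measurable function with
\begin{equation}\label{eq-goal}
\int2^{s}\,dP_\delta\le2^{i+4}.
\end{equation}
Then we let $t=s-i-4$, with $t=\infty$ on the exceptional null set.
For $n>i$, the $P_\delta$-integral of $d\mu^n_{\beta\delta}/d\mu^n_\delta$ is at most $2^{i+3}$
by~\eqref{eq-t1}. The inequality between means then gives
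\begin{equation}\label{eq-fn}
\int2^{f_N}\,dP_\delta\le1+2^{i+3}\le2^{i+4}\quad\text{for }N>i.
\end{equation}

We now choose $L$. We use the following fact~\cite[Lemma A1.1]{ds}: for any non-negative
real-valued measurable functions $f_N$ on a probability space there are finite convex combinations
$\sum_{N\ge k}p_{k,N}f_N$ that converge in $[0,\infty]$ almost everywhere as $k\to\infty$.
Apply it to our $f_N$, regarded as functions of $(\alpha,\beta,\gamma,\omega)$, and to the
normalization of the measure $d\Pi(\alpha,\beta,\gamma)\,d\nu_{\alpha\gamma}(\omega)$. Neither
depends on $P$. Let $L(u)$ be the limit of $\sum_{N\ge k}p_{k,N}u_N$ along a fixed non-principal
ultrafilter on the indices $k$. This $L$ has the required properties.
For $\Pi$-almost every triple, $s$ is the ordinary limit of the convex combinations
$\nu_\delta$-almost everywhere, and hence $T^i_\delta$-almost everywhere for all $i$. So $s$ is
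measurable, and~\eqref{eq-goal} follows from~\eqref{eq-fn} by convexity and Fatou's lemma.

If a medial limit exists, let instead
$$
L(u)=\sup_{C\in\N}\ \LIM_N\min\{u_N,C\}.
$$
This map is additive, because
$\min\{u+v,C\}\le\min\{u,C\}+\min\{v,C\}\le\min\{u+v,2C\}$, and its other properties are clear.
Now $s$ is $P_\delta$-measurable for every triple. By Jensen's inequality and~\eqref{eq-fn},
$$
\int2^{\LIM\min\{f_N,C\}}\,dP_\delta\le\LIM_N\int2^{\min\{f_N,C\}}\,dP_\delta\le2^{i+4}.
$$
Letting $C\to\infty$, we obtain~\eqref{eq-goal} for all triples.
\end{proof}

We do not know whether one can prove in ZFC that some function satisfies (a)--(e) for all triples,
or whether such a function can be Borel.

\end{document}
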